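# When Procrastination Cannot Be Beaten: The Approximability of Integer Min-Cost Flow with Preplanning

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner buys integer capacity on the edges of an undirected network, sees a random vector of supplies and demands, and then buys whatever else is needed at $\lambda$ times the price. Buying nothing in advance is a $\lambda$-approximation. We prove that, for every fixed $\lambda>1$, no polynomial-time algorithm achieves a smaller constant ratio unless NP $\subseteq$ BPP. When there is a single fixed source, adding up the shortest-path flows of about $\sqrt{2\lambda}$ sampled scenarios is a $3\sqrt\lambda$-approximation, and this is optimal up to a constant factor under the same assumption. Both hardness proofs use the recently announced Unique Games Theorem. The corresponding integrality gaps, $\lambda$ and $\Theta(\sqrt\lambda)$, are unconditional. For a single source and an explicit list of scenarios on $n$ vertices, we also give an $O(\sqrt{\log n\log\log n})$-approximation for all $\lambda$.

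## 1 Introduction

A network operator can reserve capacity early, when it is cheap, or wait for the traffic and pay $\lambda$ times as much. Immorlica, Karger, Minkoff and Mirrokni [17] asked how well this choice can be made in polynomial time. If the underlying deterministic problem is easy, always waiting loses at most a factor $\lambda$. The purpose of a preplanning algorithm is to do better.

For shortest paths, Steiner trees and vertex covers, one can do much better: there are ratios that do not depend on $\lambda$. For min-cost flow, the first problem treated in [17], a linear program finds the best *fractional* plan. That paper asks whether the program is integral and whether a combinatorial algorithm exists.

We study these questions when demand can appear at many vertices. The answer is unlike that for the other problems. Each scenario is easy, and so is the fractional problem, yet no efficient algorithm for the integer problem has a better constant guarantee than waiting.

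**1.1 Our Results.** Throughout, graphs are undirected, capacity is bought in integer units with no upper bounds, and all prices rise by the same factor $\lambda$. The flow model of [17] has one source, one sink and upper bounds on the edges; we make no claim about that variant.

Let OPT and LP be the costs of the best integer and fractional plans. Let $W$ be the expected cost to a clairvoyant who sees the scenario and still pays the early prices. Then
$$W\le \mathrm{LP}\le \mathrm{OPT}\le\lambda W .$$

**Arbitrary supplies and demands.** It is hard to tell the two ends of this range apart.

THEOREM 1.1. *Fix a rational $\lambda>1$ and $\epsilon>0$. It is NP-hard under randomized reductions to distinguish $\mathrm{OPT}\le(1+\epsilon)W$ from $\mathrm{OPT}\ge(1-\epsilon)\lambda W$. This holds for uniform distributions on a number of scenarios depending only on $\lambda$ and $\epsilon$. Hence no constant ratio below $\lambda$ is achievable unless NP $\subseteq$ BPP. The supremum of $\mathrm{OPT}/\mathrm{LP}$ is exactly $\lambda$.*

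**One source.** If all flow starts at one fixed vertex, planning helps, and a combinatorial algorithm is optimal up to a constant.

THEOREM 1.2. *For a single source and any distribution, there is an algorithm that uses $\lfloor\sqrt{2\lambda}\rfloor$ samples and has expected cost at most $3\sqrt\lambda\,\mathrm{LP}$. There is an absolute constant $c>0$ such that, for every sufficiently large fixed rational $\lambda$, the integrality gap is at least $c\sqrt\lambda$ and no $c\sqrt\lambda$-approximation exists unless NP $\subseteq$ BPP.*

**One source and large $\lambda$.** The loss stops growing when $\lambda$ is about $\log n$.

THEOREM 1.3. *For a single source and an explicit list of scenarios, a randomized polynomial-time algorithm finds, with high probability, an integer plan of cost $O(\sqrt{\log n\log\log n})\,\mathrm{LP}$. The worst single-source integrality gap for given $n$ and $\lambda$ is $\sqrt{\min(\lambda,\log n)}$, up to a factor $O(\log\log n)$.*

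The two hardness statements rely on the proof of the Unique Games Conjecture [19] in the preprint [22], quoted below as Theorem 4.1. The algorithms and the integrality gaps do not.

**1.2 Related work.** Approximation algorithms for two-stage problems were developed in [17] and by Ravi and Sinha [24]. Boosted sampling [16] and LP rounding [25] give ratios independent of $\lambda$ for many covering problems, and Gupta and Kumar [14] obtain a constant for Steiner forest. Strong hardness is known for two-stage Steiner problems when inflation is not uniform [13]. For our problem, the best guarantee we know of is $\min(\lambda,O(\log n))$. The logarithm comes from tree embeddings [11], used as in Section 6.4 of [17].

When $\lambda$ is very large, the problem becomes single-commodity robust network design [5]. Al-Najjar, Ben-Ameur and Leguay [1] rule out constant ratios for robust design with a polytope of multicommodity demands. There the fractional problem is already hard.

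Several of our tools are borrowed. Section 3 follows the leave-one-out analysis of boosted sampling, with fewer samples and a different charging argument. The network in Section 4 was suggested by the hypercube lower bound for cut sparsifiers [7]. Our count of closed walks follows [4], and the entropy count follows the first-moment arguments of [2, 3].

Section 5 combines sampled hubs [15], random partitions [6] and cut sampling [18] with the connection between sparsifiers and Lipschitz extension [20]. Naor [21] recently obtained cut sparsifiers of quality $O(\sqrt{\log n})$ through that connection. Nonlinear smoothing of cuts, which we also use, appears in the recent work on $L_1$ [8, 23]. With two stages we must control a weighted $\ell_1$ norm and the $\ell_\infty$ norm together, and we prove the required lemma directly.

## 2 Preliminaries

**2.1 Formal Problem Statement.** We are given an undirected graph on $n$ vertices, edge costs $c_e>0$, a factor $\lambda\ge1$, and a distribution on scenarios $I$. Scenario $I$ prescribes an integer net inflow $b_I(v)$ at each vertex, summing to zero on each component. The instance has a *single source* $s$ if $b_I(v)\ge0$ for all $I$ and all $v\ne s$.

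A capacity vector $x$ *carries* $b$ if some flow with net inflows $b$ sends at most $x_e$ across each edge $e$, in either direction. A *plan* consists of vectors $x,y_I\ge0$ such that $x+y_I$ carries $b_I$ for every $I$. Its cost is $c\cdot x+\lambda\,\mathrm E[c\cdot y_I]$. If $x$ is integral, a min-cost flow computation finds an optimal $y_I$ that is integral. An algorithm therefore only has to choose $x$.

**2.2 Potentials.** For a function $\psi$ on the vertices and an edge $e=uv$, write $\nabla\psi(e)=|\psi(u)-\psi(v)|$. We use min-cost flow duality in the following form.

LEMMA 2.1. *If $x$ carries $b$, then $b\cdot\psi\le x\cdot\nabla\psi$ for every $\psi$. For any $x\ge0$, the minimum of $c\cdot y$ over $y\ge 0$ such that $x+y$ carries $b$ is*
$$\max\{\,b\cdot\psi-x\cdot\nabla\psi:\ \nabla\psi\le c\,\}.$$

All other notation is local to its section.

## 3 Preplanning from a Single Source

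The algorithm draws $t=\lfloor\sqrt{2\lambda}\rfloor$ independent scenarios, routes each along shortest paths from $s$, and buys the *sum* of the $t$ edge loads.

A new scenario is expensive only if some potential is large on its demands and small on the sampled demands. We show that such potentials for $t+1$ scenarios can be given disjoint supports. They can then be charged together to one copy of the optimal advance purchase.

THEOREM 3.1. *The algorithm has expected cost at most $3\sqrt\lambda\,\mathrm{LP}$.*

*Proof.* Let $(x^*,y^*)$ be an optimal fractional plan, and put $X=c\cdot x^*$ and $Y=\mathrm E[c\cdot y_I^*]$. Our advance purchase has expected cost $tW\le t(X+Y)$.

Draw independent scenarios $b_0,\dots,b_t$. Let $a_j$ be the cost, at the early prices, of completing $b_j$ when the other $t$ form the sample. In Lemma 2.1 we may take $\psi(s)=0$. Each purchased unit path from $s$ to $v$ then contributes at least $|\psi(v)|$ to $x\cdot\nabla\psi$. Taking the positive part of the optimal potential gives $\psi_j\ge0$ with $\psi_j(s)=0$, $\nabla\psi_j\le c$ and
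$$a_j\le b_j\cdot\psi_j-\sum_{l\ne j}b_l\cdot\psi_j .$$

Put $\xi_j=(\psi_j-\max_{l\ne j}\psi_l)^+$. Since $\xi_j\ge\psi_j-\sum_{l\neq j}\psi_l$, we have $\sum_ja_j\le\sum_jb_j\cdot\xi_j$.

We claim that $\sum_j\nabla\xi_j(e)\le2c_e$ for every edge $e=uv$. At each vertex at most one $\xi_j$ is positive. If at most one index is involved at $u$ and $v$, the claim follows from $\nabla\xi_j\le2c$. Otherwise $\xi_j(u)>0$ and $\xi_l(v)>0$ for some $j\ne l$, and the sum is
$$\xi_j(u)+\xi_l(v)\le\psi_j(u)-\psi_l(u)+\psi_l(v)-\psi_j(v)\le2c_e .$$

Lemma 2.1 now gives $\sum_ja_j\le2X+2\sum_jc\cdot y_j^*$. By symmetry, $\mathrm E[a_0]\le2X/(t+1)+2Y$. The total expected cost is at most
$$\Big(t+\frac{2\lambda}{t+1}\Big)X+(t+2\lambda)Y\le 2\sqrt{2\lambda}\,X+3\lambda Y,$$
where we used $t\le\lambda$. This is at most $3\sqrt\lambda\,(X+\lambda Y)$. ∎

## 4 Networks in Which Planning Does Not Help

In our networks each scenario gives every vertex a level, and each unit-cost edge goes one level up or down. Capacity spread over all edges lets the flow climb steadily in every scenario. A fixed path of $R$ edges, however, typically climbs only about $\sqrt R$ levels. We arrange that every affordable integer purchase is nearly a forest, and show that a forest does no better than a path. In the language of the Threshold Property of [17], no purchase is useful often enough to justify making it early.

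**4.1 The Construction.** Let $\alpha$ be a sufficiently large integer and $R=\alpha^2$. There are two settings:

- for arbitrary demands, $k=\alpha$ and $q=4\alpha^4$;
- for a single source, $k=1$ and $q=\alpha^3$.

In both, $\rho=kR$, $\Delta=2q^4$ and $D=\lceil10\rho\ln\Delta\rceil$.

LEMMA 4.1. *There is a $\Delta$-regular graph $Y$ with girth above $2\rho$ and at most $\Delta^{2\rho}$ vertices, whose edges have step vectors $\omega(y,y')=-\omega(y',y)\in\{\pm1\}^D$, such that:*

1. *$|\sum_{y'}\omega_i(y,y')|\le\Delta/q$ for every vertex $y$ and coordinate $i$;*
2. *along every walk of at most $2R$ edges, the sum of the steps has $\ell_1$ norm at most $3\alpha D$.*

*Proof.* A graph with this degree, girth and size exists by Erdős and Sachs [10]. Choose all signs independently. By Hoeffding's inequality, (1) fails somewhere with probability at most $2D\Delta^{2\rho}e^{-q^2}$, which tends to zero as $\alpha$ grows.

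Cancelling backtracks turns a walk in (2) into a path with the same sum. For a path of $\ell\ge1$ edges, the expected norm is at most $D\sqrt\ell$. By McDiarmid's inequality, the norm exceeds $2D\sqrt\ell\le3\alpha D$ with probability at most $e^{-D/2}\le\Delta^{-5\rho}$. There are at most $\Delta^{4\rho+1}$ such paths. ∎

Let $B$ be the graph on $V(Y)\times\mathbb Z_q^D$ that joins $(y,p)$ to $(y',p+\omega(y,y'))$ for each edge $yy'$. A *lift* of a graph replaces every vertex by the same number of copies, and every edge by a perfect matching between the copies of its ends. Let $B'$ be a lift of $B$ with $N$ vertices, and let $\Gamma$ be a lift of $B'$. We choose these lifts later.

The network consists of $\Gamma$, with edges of cost 1, and a *terminal* $v^*$ for each vertex $v$ of $B'$. The terminal is joined to every copy of $v$ in $\Gamma$ by an edge of cost $R$.

A scenario is a uniformly random pair $I=(i,m)\in[D]\times\mathbb Z_q$. It gives *level* $p_i-m$ to every vertex and terminal lying above $(y,p)$. By translation symmetry, $B'$ has $N/q$ vertices on each level and $\Delta N/(2q)$ edges between consecutive levels.

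For $g:\mathbb Z_q\to\mathbb Z$, the *$g$-flow* in $B'$ sends $g(j)$ along every edge from level $j$ to level $j+1$. By Lemma 4.1(1), its net inflow at a vertex of level $j$ is
$$\tfrac\Delta2\big(g(j-1)-g(j)\big)+\mathrm{err},\qquad|\mathrm{err}|\le\Delta\max|g|/q.\tag{1}$$

Suppose $|g|\le g_0$ and all net inflows are at most $g_1$ in absolute value. Spread the flow evenly over the copies in $\Gamma$, and pass the inflow at $v$ on to $v^*$. This works in all scenarios with one fractional capacity vector, of cost
$$g_0\Delta N/2+g_1RN.\tag{2}$$

DEFINITION 4.1. *$\Gamma$ is* aligned *if one can choose a copy of each vertex of $B'$ so that, for all but a $1/(2\alpha^3)$ fraction of the edges of $B'$, the chosen copies are adjacent.*

If $\Gamma$ is aligned, we can route through the chosen copies. An exceptional edge arrives at the wrong copy, and we correct this through the terminal at extra length $2R$. This gives an *integer* capacity vector whose cost is at most (2) with the first term multiplied by $1+1/\alpha$.

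The *nullity* $\nu(F)$ of an edge set is the number of edges that must be deleted to leave a forest. Put $M_1=2q^2\Delta^{\rho+2}$ and $\eta=\Delta^{-q^2-2}$.

DEFINITION 4.2. *$\Gamma$ is* sparse *if for every set $F$ of at most $M_1N$ edges of $\Gamma$ there is a set $X$ of at most $\eta N$ vertices of $B'$ with the following property: $\nu(F')\le|F'|/\rho$ whenever $F'\subseteq F$ has no endpoint above $X$.*

**4.2 Flattening a Potential.** Let $\phi:\mathbb Z_q\to[0,q]$ change by at most 1 between consecutive levels. Let $\beta$ be its average absolute change, and assume $\beta\ge1/\alpha$. Write $\phi_I(v)$ for its value at the level of $v$ in scenario $I$. Averaging first over $m$ and then over $i$, Lemma 4.1(2) gives
$$\mathrm E_I|\phi_I(u)-\phi_I(v)|\le3\alpha\beta\quad\text{whenever }\operatorname{dist}_\Gamma(u,v)\le2R.\tag{3}$$

The next lemma makes $\phi_I$ nearly flat on the purchased edges, while controlling its slope everywhere else.

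LEMMA 4.2. *Let $\Gamma$ be sparse, and let $x$ be integral with $c\cdot x\le q^2\Delta N$. There are potentials $\psi_I$ such that:*

1. *$0\le\psi_I\le\phi_I$ at every terminal, and $\psi_I=\phi_I$ at all but $N/q^4$ terminals;*
2. *$\nabla\psi_I\le(1+4/k)\,c$;*
3. *$\mathrm E_I[x\cdot\nabla\psi_I]\le(7\beta/\alpha)\,c\cdot x$.*

*Proof.* Let $Z$ be the set of vertices of $\Gamma$ incident with a purchased edge. Since $x$ is integral, $|Z|\le2q^2\Delta N$. Let $F$ consist of the edges of $\Gamma$ with an endpoint at distance less than $\rho$ from $Z$. Then $|F|\le M_1N$. Take $X$ from Definition 4.2, and let $F^\circ$ be the edges of $F$ with no endpoint above $X$.

A nonnegative vector is a convex combination of forests if its sum on every edge set $F'$ is at most $|F'|-\nu(F')$ [9]. So there is a random forest in $F^\circ$ that contains each edge with probability $1-1/\rho$. Root its trees, treating all other vertices of $\Gamma$ as one-vertex trees. Let $f$ be the parent map, with roots as fixed points, and define
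$$\tilde\phi_I(v)=\mathrm E_f\,\frac1R\sum_{j=0}^{R-1}\phi_I(f^j(v)).$$
Then $|\tilde\phi_I-\phi_I|\le R$ pointwise, and (3) gives $\mathrm E_I|\tilde\phi_I(v)-\phi_I(v)|\le3\alpha\beta$.

Consider $e\in F^\circ$. If $e$ joins $v$ to $f(v)$, the difference of the two averages telescopes to $(\phi_I(v)-\phi_I(f^R(v)))/R$. Its absolute value is at most 1, and is at most $3\alpha\beta/R$ on average over $I$. If $e$ is not in the forest, corresponding terms are evaluated within distance $2R$ of each other. The difference is then at most $2R$, and at most $3\alpha\beta$ on average. Hence
$$\nabla\tilde\phi_I(e)\le1+2/k,\qquad\mathrm E_I\nabla\tilde\phi_I(e)\le6\beta/\alpha.\tag{4}$$

Define two cutoffs, the second computed from the projection to $B'$:
$$\theta(v)=\Big(1-\frac{\operatorname{dist}_\Gamma(v,Z)}\rho\Big)^+,\qquad\chi(v)=\min\Big\{1,\frac{(\operatorname{dist}_{B'}(v,X)-1)^+}{q^2}\Big\}.$$
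Set $\psi_I=\chi\,(\theta\tilde\phi_I+(1-\theta)\phi_I)$ on $\Gamma$, and $\psi_I=\chi\phi_I$ on the terminals. At most $|X|\Delta^{q^2+1}\le N/q^4$ vertices of $B'$ have $\chi<1$, which proves part 1.

For an edge $e=uv$ of $\Gamma$, the product rule gives
$$\nabla\psi_I(e)\le\chi(u)\big[\theta(u)\nabla\tilde\phi_I(e)+(1-\theta(u))\nabla\phi_I(e)\big]+R\,\nabla\theta(e)+1/q .$$
If $\chi(u)\theta(u)>0$ then $e\in F^\circ$, so (4) applies. The right side is therefore at most $1+4/k$. If $e$ is purchased, then $\theta=1$ at both ends, and the average over $I$ is at most $6\beta/\alpha+1/q\le7\beta/\alpha$.

Across an edge to a terminal, the difference is at most $|\tilde\phi_I-\phi_I|$. This is at most $R$, and at most $(3\beta/\alpha)R$ on average. Parts 2 and 3 follow. ∎

**4.3 The Demands.** For arbitrary demands, let $\phi(j)$ be the distance from $j$ to $0$ in the cycle $\mathbb Z_q$, so that $\beta=1$. Let
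$$g(j)=\big(\phi(j+1)-\phi(j)\big)\cdot\min\big\{\alpha^3,\ \operatorname{dist}(\{j,j+1\},\{0,q/2\})\big\}.$$
Define $b_I(v^*)$ to be the net inflow of the $g$-flow at $v$. Vertices of $\Gamma$ have no demand. Put $C_0=\alpha^3\Delta N/2$.

LEMMA 4.3. *We have $(1-1/\alpha)C_0\le W\le\mathrm{LP}\le(1+2/\alpha)C_0$. If $\Gamma$ is aligned, then $\mathrm{OPT}\le(1+3/\alpha)C_0$. If $\Gamma$ is sparse and $\alpha\ge7\lambda$, then $\mathrm{OPT}\ge(1-6/\alpha)\lambda C_0$.*

*Proof.* Consecutive values of $g$ differ by at most 1, so (1) gives $|b_I|\le\Delta$. Both upper bounds follow from (2) with $g_0=\alpha^3$ and $g_1=\Delta$.

The flow always climbs $\phi$, and $|g|=\alpha^3$ on all but a $1/\alpha$ fraction of the levels. Thus $b_I\cdot\phi_I\ge(1-1/\alpha)C_0$, and Lemma 2.1 bounds $W$ from below.

Now let $\Gamma$ be sparse, and consider an integer plan. We may assume $c\cdot x\le\lambda C_0$, so Lemma 4.2 applies. By part 1,
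$$b_I\cdot\psi_I\ge b_I\cdot\phi_I-\Delta N/q^3\ge(1-2/\alpha)C_0.$$
Parts 2 and 3 and Lemma 2.1 give
$$(1-2/\alpha)C_0\le\frac7\alpha\,c\cdot x+\Big(1+\frac4\alpha\Big)\mathrm E[c\cdot y_I]\le\frac{1+4/\alpha}{\lambda}\big(c\cdot x+\lambda\,\mathrm E[c\cdot y_I]\big).$$
The bound on OPT follows. ∎

For a single source, add a vertex $s$ joined to every terminal by an edge of cost $q$. Terminals on levels $1,\dots,R$ have demand $\alpha\Delta/2$, and $s$ supplies all of it.

LEMMA 4.4. *Here $\mathrm{LP}\le4\Delta qN$, and $\mathrm{OPT}\le4\Delta qN$ if $\Gamma$ is aligned. If $\Gamma$ is sparse and $\lambda\ge\alpha^2$, then $\mathrm{OPT}\ge\alpha\Delta qN/112$.*

*Proof.* Since $q=\alpha R$, there is an integer function $g$ with $0\le g\le q$ and $g(j-1)-g(j)=\alpha\,\mathbf 1[1\le j\le R]-1$. By (1), each net inflow is at most $\alpha\Delta$ in absolute value and is within $2\Delta$ of the demand. Capacity $2\Delta$ on each edge at $s$ covers the difference. Adding (2), with $g_0=q$ and $g_1=\alpha\Delta$, proves the upper bounds.

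For the lower bound we may assume $c\cdot x\le\alpha\Delta qN/112=\alpha^2\Delta RN/112$. Apply Lemma 4.2, on the network without $s$, to
$$\phi(j)=\big(R-\operatorname{dist}(j,\{1,\dots,R\})\big)^+,$$
for which $\beta=2/\alpha$. Set $\psi_I(s)=0$. Across an edge at $s$, the difference is at most $R\le q$, and at most $2R^2/q=2q/\alpha^2$ on average. Also $b_I\cdot\psi_I\ge\frac{\alpha\Delta}2R\,(N/\alpha-N/q^4)\ge\Delta RN/4$. Therefore
$$\Delta RN/4\le(14/\alpha^2)\,c\cdot x+5\,\mathrm E[c\cdot y_I].$$
It follows that $\mathrm E[c\cdot y_I]\ge\Delta RN/40$. Multiplying by $\lambda\ge\alpha^2$ gives the bound. ∎

**4.4 Random Lifts.** For the integrality gaps we need only one sparse lift.

LEMMA 4.5. *With $B'=B$ there is a sparse $\Gamma$. In the single-source setting it has $\exp(O(\alpha^2\log^2\alpha))$ vertices.*

*Proof.* Let $A=4M_1N(2\Delta)^{2\rho}$. Take $L=A^3$ copies of each vertex and independent uniform matchings. We show that, with positive probability, $X=\emptyset$ always works.

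If it does not, some connected subgraph has $m\le M_1N$ edges and nullity $\nu>m/\rho$. It contains a cycle, so $m>2\rho$ and $\nu\ge3$. Traverse it by a walk of length $2m$. The walk is determined by its first vertex and its projection to $B$, for which there are at most $NL\Delta^{2m}$ choices.

Fix such a choice, and expose the matchings as the walk proceeds. A *collision* is a step that exposes a new edge and reaches a vertex already visited. The nullity of the traversed subgraph is the number of collisions. Each step is a collision with conditional probability at most $2m/(L-2m)\le4M_1N/L$. With $\nu_0=\max(3,\lceil m/\rho\rceil)$, the failure probability is at most
$$\sum_{m\le M_1N}NL(2\Delta)^{2m}(4M_1N/L)^{\nu_0}\le M_1N^2L\,(A/L)^3<1 .$$
When $k=1$, both $\log N$ and $\log L$ are $O(\alpha^2\log^2\alpha)$. ∎

Letting $\alpha$ grow in Lemma 4.3 shows that the gap for arbitrary demands is $\lambda$. Taking $\alpha=\lfloor\sqrt\lambda\rfloor$ in Lemma 4.4 gives a single-source gap of $\Omega(\sqrt\lambda)$. If $n$ is also prescribed, we cap $\alpha$ at a small multiple of $\sqrt{\log n}/\log\log n$ and add unused vertices. This gives the lower bound in Theorem 1.3.

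**4.5 Lifts from Unique Games.** A unique game has variables, an alphabet $\Sigma$, and a list of constraints $a(u')=\pi(a(u))$, where each $\pi$ is a permutation of $\Sigma$. Its value is the largest fraction of constraints satisfied by a labeling $a$.

THEOREM 4.1 ([22, Theorem 1.1]). *For all fixed $\delta,\delta'\in(0,1/2)$ there is an alphabet for which it is NP-hard to distinguish unweighted bipartite unique games of value at least $1-\delta$ from those of value at most $\delta'$.*

Turn each constraint into two opposite arcs $a$ and $\bar a$, with $\pi_{\bar a}=\pi_a^{-1}$. Let $\mathcal A$ be the set of arcs; by repeating constraints we may assume it is large. Because the game is bipartite, value at most $\delta'$ implies that at most a $\delta'$ fraction of the arcs can be satisfied even if tails and heads use different labelings.

Let $J=\mathcal A\times[|\mathcal A|]$. The *variable* of $(a,\iota)\in J$ is the tail of $a$. For each vertex $v$ of $B$ and each incident edge $e$, choose an independent uniform permutation $\tau_{v,e}$ of $J$ that preserves variables.

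The graph $B'$ has vertex set $V(B)\times J$. For $e=vv'$ and $(a,\iota)\in J$, it has an edge from $(v,\tau_{v,e}(a,\iota))$ to $(v',\tau_{v',e}(\bar a,\iota))$. The graph $\Gamma$ has vertex set $V(B')\times\Sigma$ and uses the matching $\pi_a$ above that edge.

If the game has value at least $1-1/(2\alpha^3)$, then $\Gamma$ is aligned: above each vertex, choose the label of its variable. For the other case, call a vertex of degree at least 3 a *junction*. We show that a subgraph with many junctions yields a good labeling.

LEMMA 4.6. *For all $M,\gamma>0$ there is $\delta'>0$, depending only on $M$, $\gamma$ and $B$, with the following property. Fix any alphabet. If the game has value at most $\delta'$, then with probability $1-o(1)$ as $|\mathcal A|\to\infty$, every subgraph $S$ of $\Gamma$ with minimum degree at least 2 and at most $M$ vertices above each vertex of $B'$ has at most $\gamma N$ junctions.*

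*Proof.* Let $P_{v,e}(j)$ be the set of labels $\ell$ such that $S$ contains the edge above $e$ at $(v,j,\ell)$. Let $Q_{v,e}=P_{v,e}\circ\tau_{v,e}$. For $e=vv'$ we have
$$Q_{v',e}(\bar a,\iota)=\pi_a\big(Q_{v,e}(a,\iota)\big).\tag{5}$$
Regard these tables as random variables by choosing a uniform element of $J$, with arc $A$ and variable $U$. Write $P_v=(P_{v,e})_e$, and let $H$ denote entropy in nats.

*Counting.* Consider all set-valued tables $P,Q$ satisfying (5). Their *type* is the list of joint distributions of $(U,P_v)$ and $(A,Q_{v,e})$. There are $|J|^{O(|\mathcal A|)}=e^{o(|J|)}$ types. By (5), the tables $Q_{v,e}$ and $Q_{v',e}$ determine each other and have the same entropy given $A$. So a type contains at most
$$\exp\Big(|J|\Big[\sum_vH(P_v\mid U)+\tfrac12\sum_{v,e}H(Q_{v,e}\mid A)\Big]\Big)$$
collections of tables.

For a fixed collection, the probability that $Q_{v,e}=P_{v,e}\circ\tau_{v,e}$ for all $v,e$ is either zero or a product of reciprocals of multinomial coefficients. It is at most $\exp(-|J|\sum_{v,e}H(Q_{v,e}\mid U)+o(|J|))$. When it is nonzero, $H(Q_{v,e}\mid U)=H(P_{v,e}\mid U)$.

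Let $\mu_{v,e}=H(Q_{v,e}\mid U)-H(Q_{v,e}\mid A)$, the mutual information of $Q_{v,e}$ and $A$ given $U$. A union bound shows that, with probability $1-o(1)$, every $S$ satisfies
$$\sum_v\Big[\sum_eH(P_{v,e}\mid U)-2H(P_v\mid U)\Big]+\sum_{v,e}\mu_{v,e}\le2.\tag{6}$$

*Junctions have little entropy.* Let $K_v(j)$ be the set of labels of the junctions above $(v,j)$. List all labels of $S$ above $(v,j)$ in increasing order. Let the *shape* record which positions of this list belong to each $P_{v,e}(j)$. The shape has entropy at most $C_1=M\Delta$.

Condition on $U$ and the shape, and apply the chain rule to the listed labels, taking junction positions first. The entropy of $P_{v,e}$ is at least the sum of the chain-rule terms for its positions. Every position belongs to at least two of these sets, and a junction position belongs to at least three. Summing over $e$ and removing the conditioning on the shape gives
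$$\sum_eH(P_{v,e}\mid U)\ge2H(P_v\mid U)+H(K_v\mid U)-3C_1 .$$
By (6), every $H(K_v\mid U)$ and every $\mu_{v,e}$ is at most $C_2=2+3C_1|V(B)|$.

*Decoding.* Suppose $S$ has more than $\gamma N$ junctions. Put $\gamma_1=\gamma/(2M)$. For some $v$ we have $\Pr[K_v\ne\emptyset]\ge2\gamma_1$.

Let $\Lambda(u)$ be the union of those values of $K_v$ that have probability at least $e^{-C_2/\gamma_1}$ given $U=u$. Then $|\Lambda(u)|\le C_3=Me^{C_2/\gamma_1}$. By Markov's inequality, the other values have total probability at most $\gamma_1$. So for some edge $e=vv'$, the set $Q_{v,e}$ meets $\Lambda(U)$ with probability at least $\gamma_2=\gamma_1/\Delta$. By (5), the event
$$\pi_A(Q_{v',e})\cap\Lambda(\text{head of }A)\neq\emptyset$$
has probability at least $\gamma_2$.

Let $p$ be the probability of this event when $Q_{v',e}$ and $A$ are instead drawn independently given $U$. The data-processing inequality gives $\gamma_2\ln(1/p)\le\mu_{v',e}+\ln2$. Thus $p\ge p_0=e^{-(C_2+1)/\gamma_2}$.

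Label each tail $u$ with a random element of a set drawn from the law of $Q_{v',e}$ given $U=u$. Label each head $u'$ with a random element of $\Lambda(u')$. If a set is empty, use any label. In expectation this satisfies at least a $p_0/(MC_3)$ fraction of the arcs. That number does not depend on the alphabet, and we choose $\delta'$ below it. ∎

COROLLARY 4.1. *For $M=4M_1/\eta$ and $\gamma=\eta/(4\rho\Delta)$, the conclusion of Lemma 4.6 implies that $\Gamma$ is sparse.*

*Proof.* Given $F$, let $X_1$ be the set of vertices of $B'$ above which $F$ has more than $M$ endpoints. Then $|X_1|\le\eta N/2$. Among the edges of $F$ with no endpoint above $X_1$, take a maximal set $F_2$, possibly empty, with $\nu(F_2)\ge|F_2|/\rho$.

The 2-core of $F_2$ has the same nullity, which equals $\frac12\sum(\deg-2)$ plus its number of components. Each component has more than $2\rho$ edges. Hence $\nu(F_2)\le\Delta\gamma N/2+|F_2|/(2\rho)$, and so $|F_2|\le\eta N/4$.

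Let $X$ consist of $X_1$ and the projections of the endpoints of $F_2$. A set $F'$ violating Definition 4.2 would be vertex-disjoint from $F_2$ and could be added to it, contradicting maximality. ∎

For fixed $\alpha$, the graph $B$ has constant size, so the construction takes randomized polynomial time. By Theorem 4.1, it is NP-hard under randomized reductions to distinguish aligned from sparse lifts. Lemma 4.3, with $\alpha$ large in terms of $\lambda$ and $\epsilon$, completes the proof of Theorem 1.1. Lemma 4.4, with $\alpha=\lfloor\sqrt\lambda\rfloor$, completes the proof of Theorem 1.2.

## 5 A Single Source with Large Inflation

It remains to give the algorithm of Theorem 1.3. We move all demand to a cheaply connected set of hubs, solve a linear program on the hubs, and round it by sampling. The main work is to show that discarding the other vertices costs little.

We work in the shortest-path metric $d$, since capacity on a pair can be bought along a shortest path. We may assume the graph is connected and $n$ is large. Put $w_I=\lambda\Pr[I]$.

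**5.1 Hubs.** Mark each pair $(I,v)$ with $v\ne s$ independently, with probability $1-e^{-w_Ib_I(v)}$. The set $T$ of *hubs* consists of $s$ and the vertices in marked pairs. Let MST be the cost of a minimum spanning tree on $T$, and let $\bar b(v)=\sum_Iw_Ib_I(v)$.

LEMMA 5.1. $\ \mathrm E\sum_{v\ne s}\bar b(v)\,d(v,T)\le\mathrm E[\mathrm{MST}]\le2\,\mathrm{LP}$.

*Proof.* A vertex $v\neq s$ is a hub with probability $1-e^{-\bar b(v)}\ge\bar b(v)e^{-\bar b(v)}$, independently of the others. So the left side is at most $\mathrm E\sum_{v\in T\setminus s}d(v,T\setminus v)$. Charging each hub to its parent edge in the tree gives the first inequality.

Take an optimal fractional plan. Path decomposition gives unit $s$–$v$ flows with edge loads $f_{I,v}$ such that $\sum_{v\neq s}b_I(v)f_{I,v}\le x+y_I$. The demands are integers and $f\mapsto(f-x)^+$ is superadditive, so $\sum_{v\ne s}b_I(v)(f_{I,v}-x)^+\le y_I$.

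Add $(f_{I,v}-x)^+$ to $x$ for each marked pair. The result has expected cost at most LP and supports a unit flow from $s$ to any one hub. MST is at most twice the cost of any such vector [12]. ∎

Move every demand to its nearest hub. By Lemma 5.1, translating plans between the old and new instances costs at most $2\,\mathrm{LP}$ in expectation. From now on $b_I$ denotes the moved demands.

**5.2 Blocks and Rounding.** Let $K=\lceil\ln^2n\rceil$ and $\kappa=\sqrt{\ln n/\ln\ln n}$. For each integer $j$, make the following choices.

1. Let $N_j$ be a maximal set of hubs with pairwise distances above $2^j$.
2. Call a point of $N_j$ *heavy* if at least $K$ points of $N_j$ lie within $6\cdot2^j$ of it.
3. Let $U_j$ be a maximal set of heavy points with pairwise distances above $12\cdot2^j$.
4. Take a spanning forest of the graph joining points of $U_j$ at distance at most $31\cdot2^j$.

Only polynomially many $U_j$ are nonempty. Let $F$ be a spanning forest, on $T$, of the union of these forests. Its components are the *blocks*.

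We have $|U_j|\le|N_j|/K$. If $|N_j|\ge2$, a tour of $N_j$ shows that $2^j|N_j|\le2\,\mathrm{MST}$. Since also $|N_j|\le n$, these terms sum to $O(\log n)\,\mathrm{MST}$. Thus $F$ costs $O(\mathrm{MST}/\log n)$.

The *hub program* is the fractional problem on the pairs of $T$, with the early price multiplied by $\kappa$ for pairs in different blocks. Let $\mathrm{LP}_T$ be its value.

LEMMA 5.2. *In randomized polynomial time we can produce an integer plan whose cost, with probability at least $1/2$, is $O(\mathrm{LP}_T+\kappa^{-1}\log n\cdot\mathrm{MST})$.*

*Proof.* Let $x$ be the optimal advance purchase in the hub program. Independently and without bias, round $x_e$ to a neighboring integer $A_e$ for pairs inside a block. Do the same with $\kappa x_e$ for the other pairs. Buy $2A$, together with $\lceil24\ln n\rceil$ copies of $F$ and $\lceil24\kappa^{-1}\ln n\rceil$ copies of the spanning tree.

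There are at most $n^\ell$ cuts of $T$ crossed by exactly $\ell$ tree edges. For one of them, consider its $x$-capacity on pairs in different blocks. If this is at most $24\kappa^{-1}\ell\ln n$, the tree copies cover it. Otherwise, by the Chernoff bound, $2A$ on those pairs covers it except with probability $n^{-3\ell}$.

The same argument applies to pairs inside blocks, with $F$ in place of the tree and 1 in place of $\kappa$. Indeed, the cut edges of $F$ determine which of these pairs are cut.

So with probability $1-O(n^{-2})$ our purchase dominates $x$ on every cut. By the max-flow min-cut theorem, the hub program's late purchases then complete it. Markov's inequality bounds the cost of $A$. ∎

**5.3 Extending Potentials from a Block.** By duality, there is a vector of potentials $\phi=(\phi_I)_I$ on $T$ with $\mathrm{LP}_T=\sum_Iw_I\,b_I\cdot\phi_I$. Each $\phi_I$ is 1-Lipschitz. In the norm
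$$\|\xi\|=\max\Big\{\max_I|\xi_I|,\ \sum_Iw_I|\xi_I|\Big\},$$
the map $\phi$ is $\kappa$-Lipschitz on $T$ and 1-Lipschitz on each block.

Take an optimal fractional plan that may use all vertices, and let $z=x+\sum_Iw_Iy_I$. Its cost is $Z=d\cdot z$, and $\mathrm E[Z]\le3\,\mathrm{LP}$. By Lemma 2.1, any extension $\psi$ of $\phi$ to all vertices satisfies
$$\mathrm{LP}_T\le\sum_{e=uv}z_e\|\psi(u)-\psi(v)\|.\tag{7}$$
Increasing $z$ by an arbitrarily small amount, we may assume it is positive on all pairs.

LEMMA 5.3. *Let $C$ be a connected graph on points of the metric, with edges of length at most $r$ and positive weights $z_e$ and $z_v$. Let $\tau$ map its vertices into one block, with $d(v,\tau v)\le r$. Put $m_v=rz_v+\sum_{e\ni v}z_ed_e$ and $M=\sum_vm_v$. Then some $\psi$ on $C$ satisfies*
$$\sum_{e=uv}z_e\|\psi(u)-\psi(v)\|+\sum_vz_v\|\psi(v)-\phi(\tau v)\|=O(M\sqrt{\log n}).$$

*Proof.* Run a random walk on $C$ with conductances $z_e/d_e$, and with an exit from $v$ to $\tau v$ of conductance $m_v/r^2$. Let $h_v$ be the distribution of the exit hub when the walk starts at $v$. It is positive on $\tau(C)$. For any vectors $g_v$ indexed by $\tau(C)$, summing the harmonic equations by parts gives
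$$\sum_{e=uv}\frac{z_e}{d_e}\langle h_u-h_v,g_u-g_v\rangle=\frac1{r^2}\sum_vm_v\langle\mathbf 1_{\tau v}-h_v,g_v\rangle.\tag{8}$$
We use (8) three times.

First take $g_v=\ln h_v$. The right side is at most $M\ln n/r^2$. By Pinsker's inequality, each inner product on the left is at least $\|h_u-h_v\|_1^2$. Cauchy–Schwarz gives
$$\sum_ez_e\|h_u-h_v\|_1\le M\sqrt{\ln n}/r.\tag{9}$$

Next take $g_v(t)=-d(v,t)$. The left side of (8) is at most that of (9). With $E_v=\sum_th_v(t)\,d(t,\tau v)$, we obtain
$$\sum_vm_vE_v\le rM(2+\sqrt{\ln n}).\tag{10}$$

For a scenario $I$ and a threshold $\theta$, let $p_v=h_v(\{t:\phi_I(t)>\theta\})$ and $o_v=\mathbf 1[\phi_I(\tau v)>\theta]$. Write $\int$ without limits for $\sum_Iw_I\int_{\mathbb R}d\theta$. Since $\phi$ is 1-Lipschitz on the block, $\int|p_v-o_v|\le E_v$. Taking $g_v(t)=p_v\mathbf 1[\phi_I(t)>\theta]$ in (8) and integrating gives
$$\sum_e\frac{z_e}{d_e}\int(p_u-p_v)^2\le\frac1{r^2}\sum_vm_vE_v.\tag{11}$$

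Let $\sigma$ be 0 on $[0,\frac14]$, 1 on $[\frac34,1]$, and linear in between. If $\sigma(p_u)\ne\sigma(p_v)$, then $p_u$ or $p_v$ differs from $o_u$ by at least $1/4$. The set of such $(I,\theta)$ therefore has measure at most $4(E_u+E_v+3r)$. On this set,
$$|\sigma(p_u)-\sigma(p_v)|\le2|p_u-p_v|\le(r/d_e)(p_u-p_v)^2+d_e/r.$$
Together with (10) and (11), this yields
$$\sum_ez_e\int|\sigma(p_u)-\sigma(p_v)|=O(M\sqrt{\log n}).\tag{12}$$

To control the $\ell_\infty$ norm as well, we use only nearby thresholds. Let $\bar\phi_I$ be a 1-Lipschitz real-valued extension of $\phi_I$, and define
$$G_{I,v}(\xi)=\xi-3r+\int_{\xi-3r}^{\xi+3r}\sigma(p_v)\,d\theta,\qquad\psi_I(v)=G_{I,v}(\bar\phi_I(v)).$$
The window contains $\phi_I(\tau v)$. So $\psi_I(v)-\phi_I(\tau v)$ is the integral of $\sigma(p_v)-o_v$ over the window, and $\|\psi(v)-\phi(\tau v)\|\le6r+2E_v$. Since $z_v\le m_v/r$, (10) bounds the vertex terms.

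For an edge $uv$, split $\psi_I(u)-\psi_I(v)$ as
$$\big[G_{I,u}(\bar\phi_I(u))-G_{I,u}(\bar\phi_I(v))\big]+\big[G_{I,u}(\bar\phi_I(v))-G_{I,v}(\bar\phi_I(v))\big].$$
The second part has norm at most $6r\|h_u-h_v\|_1+\int|\sigma(p_u)-\sigma(p_v)|$, so (9) and (12) bound its contribution.

For the first part, $G_{I,u}'(\xi)$ equals almost everywhere $1-\sigma(p_u)|_{\theta=\xi-3r}+\sigma(p_u)|_{\theta=\xi+3r}$, which lies in $[0,1]$. All relevant $\xi$ are within $2r$ of $\phi_I(\tau u)$. Hence
$$G'_{I,u}(\xi)\le2h_u\big(\{t:|\phi_I(t)-\phi_I(\tau u)|\ge r\}\big)\le\frac2r\sum_th_u(t)\,|\phi_I(t)-\phi_I(\tau u)|.$$
The first part thus has norm at most $d_e(1+2E_u/r)$, and (10) bounds its contribution. ∎

**5.4 The Value of the Hub Program.** Where hubs are numerous we use Lemma 5.3. Where they are few, a random partition loses only $O(\log K)$.

LEMMA 5.4. $\ \mathrm{LP}_T=O(\sqrt{\log n}+\kappa\log K)\,Z$.

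*Proof.* Choose independent uniform $\beta\in[0,1)$, $\gamma\in[14,15]$ and $\gamma'\in[2,3]$, and a random order on the hubs. For a hub, set $\tau v=v$ and $r_v=0$. Any other vertex has *scale* $j=\lceil\log_2d(v,T)+\beta\rceil$ and $r_v=2^j$. Thus $d(v,T)\le r_v<4d(v,T)$ and $d(v,N_j)\le2r_v$.

Call a non-hub $v$ *crowded* if $d(v,U_j)\le\gamma r_v$, and let $\tau v$ be its nearest point of $U_j$. Otherwise call it *ordinary*, and let $\tau v$ be the first point of $N_j$ within $\gamma'r_v$. The point of $N_j$ nearest to an ordinary vertex is not heavy. So fewer than $K$ points of $N_j$ lie within $4r_v$ of an ordinary $v$.

A pair $uv$ is *inner* if both ends are crowded and $d(u,v)\le r_u=r_v$. It is *trivial* if both ends are ordinary and $\tau u=\tau v$. All other pairs are *broken*. We claim that, for every pair $e=uv$,
$$\mathrm E\big[(r_u+r_v)\mathbf 1[e\text{ is broken}]\big]=O(d_e\log K),\tag{13}$$
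and that the bound is $O(d_e)$ if we count only outcomes in which $e$ has a crowded end.

Let $\delta=\min(d(u,T),d(v,T))$. If $d_e\ge\delta$, then $r_u+r_v\le12d_e$ and both claims hold. Otherwise $r_u,r_v\in[\delta,8\delta]$, and there are three ways for $e$ to be broken:

- The scales differ. This has probability $O(d_e/\delta)$.
- The scales agree and exactly one end is crowded. This has probability at most $d_e/\delta$.
- The scales agree, both ends are ordinary, and $\tau u\ne\tau v$. Sort the fewer than $K$ candidates by distance to $\{u,v\}$. The $i$-th reaches exactly one end with probability at most $d_e/\delta$, and precedes all closer candidates with probability $1/i$. The total is $O(d_e\log K/\delta)$.

This proves both claims.

Set $\psi(v)=\phi(\tau v)$ at hubs and ordinary vertices. The inner pairs divide the crowded vertices into components. Each component is mapped into one block, because $d(\tau u,\tau v)\le31r_u$ on an inner pair. Apply Lemma 5.3 to each component, with $r=15r_v$ and with $z_v$ the total weight of the broken pairs at $v$.

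Trivial pairs contribute nothing to (7). For a broken pair,
$$\|\psi(u)-\psi(v)\|\le\|\psi(u)-\phi(\tau u)\|+\kappa(d_e+15r_u+15r_v)+\|\phi(\tau v)-\psi(v)\|.$$
By (13), the middle terms contribute $O(\kappa\log K)Z$ in expectation. Lemma 5.3 covers the other terms and the inner pairs. By the second claim, its values of $M$ sum to $O(Z)$ in expectation. ∎

Lemmas 5.1, 5.2 and 5.4 give, with constant probability, an integer plan of cost
$$O\big(\sqrt{\log n}+\kappa\log\log n+\kappa^{-1}\log n\big)\,\mathrm{LP}=O\big(\sqrt{\log n\log\log n}\big)\,\mathrm{LP}.$$
The cost of a plan can be computed exactly, so we repeat and keep the cheapest. This completes the proof of Theorem 1.3.

## 6 Conclusions and Open Problems

For integer flows with arbitrary demands, it is hard to decide whether planning ahead recovers almost all of the value of foresight or almost none of it. With a single source, a few samples give the best possible dependence on $\lambda$, up to a constant.

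Our hard instances have strongly correlated demands, and we do not know the right ratio when demands are independent. We also leave open the best constant in front of $\sqrt\lambda$, a deterministic reduction, and the extension of Theorem 1.3 to arbitrary demands or to more than two stages.
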